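\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks

\begin{document}

\title{A Single Representative Scenario Gives the Best General Approximation for Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust combinatorial problem with $N$ cost scenarios can be approximated within a factor of $N$ by solving the nominal problem once, for the midpoint scenario. Far better algorithms exist for several specific problems, but it has remained open whether there is a better method that works whenever the nominal problem is tractable.

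We show that there is none unless $\mathrm{P}=\mathrm{NP}$, even if the nominal problem is given by a linear program of polynomial size. For every fixed $N\ge2$, it is NP-hard to approximate the min-max problem within $N-\varepsilon$, and the min-max regret problem within any factor below $N$. In terms of the number $n$ of items, a single scenario gives the guarantees $\sqrt n$ and $n+1$, respectively, and we prove that $n^{1/2-\varepsilon}$ and $n^{1-\varepsilon}$ are NP-hard. For methods that call a nominal solver polynomially often, both guarantees are optimal up to a factor of $1-o(1)$, without any complexity assumption. Our main tool is a pair of linear programs that perform list decoding exactly enough to hide the solutions of an NP-hard problem among the vertices of a tractable $0/1$ polytope.
\end{abstract}

\textbf{Keywords: } robust optimization; combinatorial optimization; hardness of approximation; extended formulations

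\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem on $n$ items. For costs $\pmb{c}\ge\pmb{0}$, the \emph{nominal problem} is
\[ \min_{\pmb{x}\in\X}\pmb{c}\pmb{x} \]
and we write $\pmb{x}(\pmb{c})$ for a minimizer. If the costs are only known to lie in a set $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}$ of non-negative scenarios, the two standard robust models \cite{ABV09,KZ16} are
\begin{align}
&\min_{\pmb{x}\in\X}\max_{i\in[N]}\ \pmb{c}^i\pmb{x} \tag{\textsc{MinMax}}\\
&\min_{\pmb{x}\in\X}\max_{i\in[N]}\ \left(\pmb{c}^i\pmb{x}-\pmb{c}^i\pmb{x}(\pmb{c}^i)\right) \tag{\textsc{MinMax Regret}}
\end{align}
We denote by $OPT$ and $\pmb{x}^*$ the optimal value and an optimal solution of the model under discussion.

The classic way to approximate these problems without knowing anything about $\X$ is to replace $\cU$ by one representative scenario, such as the midpoint $\hat{\pmb{c}}=\frac1N\sum_i\pmb{c}^i$ or the element-wise worst case $\overline{\pmb{c}}$ with $\overline c_j=\max_i c^i_j$. The following guarantees are from \cite{ABV09} and \cite{G18}, respectively.

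\begin{theorem}\label{th-mid}
The solution $\pmb{x}(\hat{\pmb{c}})$ approximates both \textsc{MinMax} and \textsc{MinMax Regret} within a factor of $N$.
\end{theorem}

\begin{theorem}\label{th-wc}
The solution $\pmb{x}(\overline{\pmb{c}})$ approximates \textsc{MinMax} within a factor of $|X|$, the largest number of items in a feasible solution.
\end{theorem}

Goerigk \cite{G18} points out that these two heuristics are still the best-known general methods. He constructs a scenario whose guarantee adapts to the data, and observes from Theorem~\ref{th-wc} that the dimension matters as well as $N$. This leaves two questions. Can any general method beat the factor $N$? And what is the best guarantee in terms of the dimension?

The results for specific problems suggest that much better methods could exist. Shortest path and spanning tree have approximation schemes for fixed $N$ \cite{ABV07}, which scenario aggregation turns into $\varepsilon N$-approximations for unbounded $N$ \cite{CG16}. Matroid bases admit a factor of $O(\log N/\log\log N)$ for \textsc{MinMax} \cite{CVZ10}. For shortest paths, a square-root guarantee is known in polynomial time \cite{KZ18}, and a polylogarithmic one in quasi-polynomial time \cite{LXZ24}. The hardness results we are aware of for polynomially solvable nominal problems are at most polylogarithmic, such as the bound $\log^{1-\varepsilon}N$ of \cite{KZ09}. Buchheim \cite{B20} showed that robust problems can require exponentially many calls to a nominal solver. He also excludes oracle-based approximation, but by Theorem~\ref{th-mid} such a statement cannot carry over to non-negative costs. The parallel question for regret with interval costs is studied in \cite{KZ26}.

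In this paper we answer both questions, see Table~\ref{overview}. Our main results are that \textsc{MinMax} is NP-hard to approximate within $N-\varepsilon$ for every fixed $N\ge 2$ (Theorem~\ref{th-fixed}), and within $n^{1/2-\varepsilon}$ (Theorem~\ref{th-dim}), even if $\conv(\X)$ is the projection of a given polytope with polynomially many constraints. A single scenario achieves $\sqrt n$, so the exponent is the right one. We then prove the corresponding results for \textsc{MinMax Regret}, where the threshold is $n$ instead of $\sqrt n$. Finally, we show that for methods based on a nominal solver, none of the leading constants can be improved.

\begin{table}[htb]
\centering
\begin{tabular}{l|ll|l|l}
 & \multicolumn{2}{c|}{one scenario gives} & NP-hard & oracle lower bound\\
\hline
\textsc{MinMax} & $N$ & (Theorem~\ref{th-mid}) & $N-\varepsilon$ & $(1-o(1))N$\\
 & $|X|$ & (Theorem~\ref{th-wc}) & $|X|^{1-\varepsilon}$ & $(1-o(1))|X|$\\
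 & $\sqrt n$ & (Theorem~\ref{th-sqrt}) & $n^{1/2-\varepsilon}$ & $(1-o(1))\sqrt n$\\
\hline
\textsc{Regret} & $N$ & (Theorem~\ref{th-mid}) & below $N$ & $N$\\
 & $n+1$ & (Theorem~\ref{th-conde}) & $n^{1-\varepsilon}$ & $(1-o(1))n$
\end{tabular}
\caption{General approximation guarantees. The last two columns are the results of this paper. In all NP-hardness results, the nominal problem is solved by a linear program of polynomial size.}\label{overview}
\end{table}

We claim no new idea for the upper bounds. Theorem~\ref{th-sqrt} applies the axis-parallel ellipsoid of Goemans et al.\ \cite{GHIM09}, and Theorem~\ref{th-conde} is the symmetry point argument of Conde \cite{C12}. Hiding a good solution among many bad ones is a familiar device in oracle lower bounds \cite{GHIM09,LOW09,B20}. The difficulty here is to do this when an exact description of $\conv(\X)$ is handed to the algorithm. To this end we use Sherali--Adams relaxations \cite{SA90} of polynomial codes, among them the low-degree extension of \cite{BFLS91}. Decoding by linear programming goes back to \cite{FWK05}, and deriving list decoding from a distance bound that is valid for fractional solutions is the approach of \cite{JST23}. The regret reduction uses the cropped cube of \cite{CCH89}. The PCP theorem is not needed.

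\section{Hiding solutions in a linear program}\label{sec-hide}

We first fix the class of nominal problems.

\begin{definition}
An \emph{extended formulation} of $\X$ is a rational system of linear inequalities in variables $(\pmb{x},\pmb{y})$ whose solution set projects onto $\conv(\X)$. A nominal problem is \emph{LP-solvable} if an extended formulation of size polynomial in $n$ can be computed from the instance in polynomial time.
\end{definition}

For such a problem, $\pmb{x}(\pmb{c})$ is found in polynomial time by linear programming with lexicographic tie-breaking. In our reductions, $\X$ is determined by a graph or a formula, and the formulation is exact for every such input. No promise is involved.

We use the following result of Balas \cite{B98}. Let polytopes be given as affine images of systems $A_i\pmb{y}\le\pmb{b}_i$ that include lower and upper bounds on all variables. Then the convex hull of their union is a linear image of the system $A_i\pmb{y}^i\le\lambda_i\pmb{b}_i$, $\sum_i\lambda_i=1$, $\pmb{\lambda}\ge\pmb{0}$. An empty polytope does no harm, as it forces $\lambda_i=0$ and $\pmb{y}^i=\pmb{0}$.

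\begin{definition}
In a \emph{block instance}, the items are partitioned into $N$ blocks of size at least $k$, where $k$ is a positive integer, and $\pmb{c}^i$ is the incidence vector of block $i$. A vector $\pmb{x}\in\{0,1\}^n$ is a \emph{decoy} if $\pmb{c}^i\pmb{x}\ge k$ for some $i$. Given a set $\cH\subseteq\{0,1\}^n$ of \emph{hidden solutions}, $\X$ consists of all decoys and of all $\pmb{x}\in\{0,1\}^n$ with $\pmb{x}\ge\pmb{h}$ for some $\pmb{h}\in\cH$.
\end{definition}

The hidden solutions will encode the solutions of an NP-hard problem and use few items of each block. If there are none, then $OPT=k$. We cannot hope to describe $\conv(\cH)$, but it is enough to have a relaxation whose errors are covered by the decoys.

\begin{lemma}\label{lem-hull}
Let a block instance and a polytope $Z$ with $\cH\subseteq Z\subseteq[0,1]^n$ be given, such that
\begin{equation}\label{cover}
\pmb{c}\pmb{z}\ge\min_{\pmb{x}\in\X}\pmb{c}\pmb{x}\qquad\forall\pmb{z}\in Z,\ \pmb{c}\ge\pmb{0}.
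\end{equation}
Then, with $D_i=\{\pmb{x}\in[0,1]^n:\pmb{c}^i\pmb{x}\ge k\}$,
\[ \conv(\X)=\{\pmb{x}\in[0,1]^n:\pmb{x}\ge\pmb{z}\text{ for some }\pmb{z}\in\conv(Z\cup D_1\cup\dots\cup D_N)\}. \]
\end{lemma}
\begin{proof}
The right-hand side is convex and contains $\X$. Let $\pmb{x}'$ be one of its points. The vertices of each $D_i$ are integral and hence decoys. Together with \eqref{cover}, this gives $\pmb{c}\pmb{x}'\ge\min_{\X}\pmb{c}\pmb{x}$ for $\pmb{c}\ge\pmb{0}$. For any $\pmb{c}\in\mathbb{R}^n$ with positive and negative parts $\pmb{c}^+,\pmb{c}^-$, it follows that
\[ \pmb{c}\pmb{x}'\ge\min_{\pmb{x}\in\X}\pmb{c}^+\pmb{x}-\pmb{c}^-\pmb{1}=\min_{\pmb{x}\in\X}\pmb{c}\pmb{x}, \]
because $\X$ is closed under adding items. So no hyperplane separates $\pmb{x}'$ from $\conv(\X)$.
\end{proof}

Hence, the nominal problem is LP-solvable whenever such a $Z$ can be written as the image of a linear system of polynomial size. The next two sections construct such polytopes.

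\section{On the midpoint approach}\label{sec-fixed}

To reach the factor $N-\varepsilon$, we need a relaxation of an NP-hard problem in which every fractional vertex is almost uniformly spread.

Let $q\ge3$ be a prime, let $2\le B\le q$ and $m\ge1$ be integers, and set $\Omega=\F_q^m$ and $\theta=mB/q$. In this section, a \emph{line} is an axis-parallel line of $\Omega$, and a \emph{window} is a union of two lines, which may coincide. A function from $S\subseteq\Omega$ to $\F_q$ is \emph{admissible} if it is a polynomial of degree less than $B$ on every line contained in $S$. An admissible function on $\Omega$ is a \emph{codeword}. By interpolation, every function on $\{0,\ldots,B-1\}^m$ extends to a codeword.

\begin{definition}
A \emph{local system} $\mu$ consists of a probability distribution $\mu_S$ on the admissible functions of each window $S$, such that any two windows induce the same distribution on their intersection.
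\end{definition}

A local system thus defines a distribution $\mu_T$ for every subset $T$ of a window. Each codeword $w$ gives a local system $\mu^w$ consisting of point masses. We write $\sigma$ also for the set $\{\sigma\}$, and expectations over points are uniform on $\Omega$ unless stated otherwise. The next lemma says that agreement on average implies agreement everywhere.

\begin{lemma}\label{lem-agree}
For local systems $\mu$ and $\nu$, let $A(T)$ be the probability that independent samples from $\mu_T$ and $\nu_T$ are equal, and let $\bar A=\E_\sigma A(\sigma)$. Then
\begin{enumerate}
\item[(a)] $A(\Lambda)\ge\bar A-\theta$ for every line $\Lambda$,
\item[(b)] $\E_{\sigma,\tau}A(\sigma\cup\tau)\ge\bar A-\theta$,
\item[(c)] $A(S)\ge\bar A-3\theta$ for every window $S$.
\end{enumerate}
Part (a) also holds if $\mu$ and $\nu$ are only defined on lines and are consistent on points.
\end{lemma}
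\begin{proof}
Let $T$ be empty, a point, or a line, and let $\sigma$ lie on a line $\Lambda$. Two admissible functions that differ on $\Lambda$ agree in fewer than $B$ of its $q$ points. Sampling on a window that contains $T\cup\Lambda$, we find
\begin{equation}\label{step}
A(T\cup\sigma)\ge A(T\cup\Lambda)\ge\E_{\tau\in\Lambda}A(T\cup\tau)-B/q.
\end{equation}
We use the second inequality for $\Lambda$, and then both inequalities for each of the other $m-1$ directions in turn. This makes all coordinates of $\tau$ uniform, so
\begin{equation}\label{walk}
A(T\cup\Lambda)\ge\E_\tau A(T\cup\tau)-\theta.
\end{equation}
For $T=\emptyset$ this is (a), and only lines and points were used.

For (b), let $\sigma_j$ take its first $j$ coordinates from $\tau$ and the others from $\sigma$, so that $\sigma_0=\sigma$ and $\sigma_m=\tau$. Let $\Lambda_j$ be the line in direction $j$ that contains $\sigma_{j-1}$ and $\sigma_j$. If two samples agree on $\sigma\cup\sigma_{j-1}$ but not on $\sigma\cup\Lambda_j$, they agree on $\sigma_{j-1}$ but not on $\Lambda_j$. Hence
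\[ A(\sigma\cup\sigma_j)\ge A(\sigma\cup\Lambda_j)\ge A(\sigma\cup\sigma_{j-1})-\big(A(\sigma_{j-1})-A(\Lambda_j)\big). \]
Given $\Lambda_j$, the point $\sigma_{j-1}$ is uniform on it. By \eqref{step} with $T=\emptyset$, the last bracket has expectation at most $B/q$. Summing over $j\in[m]$ gives (b).

For (c), we apply \eqref{walk} twice and then (b):
\[ A(\Lambda\cup\Lambda')\ge\E_\tau A(\Lambda\cup\tau)-\theta\ge\E_{\sigma,\tau}A(\sigma\cup\tau)-2\theta\ge\bar A-3\theta. \qedhere \]
\end{proof}

Now let a graph with node set $V\subseteq\{0,\ldots,B-1\}^m$ be given. Call a function on $S\subseteq\Omega$ \emph{proper} if it takes values in $\{0,1,2\}$ on $V\cap S$, and different values on adjacent nodes of $V\cap S$. A proper codeword exists if and only if the graph is $3$-colourable. Let $P$ be the polytope of all local systems in which every $\mu_S$ is supported on proper functions.

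\begin{lemma}\label{lem-vertex}
Every vertex $\mu$ of $P$ equals $\mu^w$ for a proper codeword $w$, or fulfils
\[ \gamma:=\E_\sigma\sum_{b\in\F_q}\mu_\sigma(b)^2\le10\theta. \]
\end{lemma}
\begin{proof}
Assume $\gamma>10\theta$, which implies $\theta<1/10$. For $(\sigma,b)$ with $\mu_\sigma(b)>0$, condition each $\mu_{\sigma\cup\Lambda}$ on having the value $b$ at $\sigma$. This gives distributions $\mu^{\sigma,b}_\Lambda$ on all lines, which are consistent on points. Set $\kappa(\sigma,b)=\E_\tau\sum_{b'}\mu^{\sigma,b}_\tau(b')^2\le1$. Lemma~\ref{lem-agree}(b) with $\nu=\mu$ states that $\E_\sigma\sum_b\mu_\sigma(b)^2\kappa(\sigma,b)\ge\gamma-\theta$, that is,
\[ \E_\sigma\sum_b\mu_\sigma(b)^2\big(1-\kappa(\sigma,b)\big)\le\theta. \]
So the pairs with $\kappa(\sigma,b)<3/4$ contribute at most $4\theta$ to $\gamma$. The pairs with $\mu_\sigma(b)\le6\theta$ contribute at most $6\theta$. We can therefore fix a pair with $\kappa(\sigma,b)\ge3/4$ and $\mu_\sigma(b)>6\theta$.

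By Lemma~\ref{lem-agree}(a), two independent samples from $\mu^{\sigma,b}_\Lambda$ are equal with probability at least $3/4-\theta>1/2$. Thus, on every line, one polynomial has conditional probability greater than $1/2$. At each point only one value can have conditional probability greater than $1/2$, so these polynomials fit together to a codeword $w$. Undoing the conditioning, we have $\mu_\tau(w(\tau))>3\theta$ for all $\tau\in\Omega$.

Lemma~\ref{lem-agree}(c) with $\nu=\mu^w$ now shows that $\mu_S(w|_S)>0$ for every window $S$. As any two points lie in a common window, $w$ is proper and $\mu^w\in P$. Moreover, $(\mu-t\mu^w)/(1-t)\in P$ for small $t>0$. Since $\mu$ is a vertex, $\mu=\mu^w$.
\end{proof}

\begin{theorem}\label{th-fixed}
For every $N\ge2$ and $\varepsilon\in(0,1)$, there is an LP-solvable nominal problem for which \textsc{MinMax} with $N$ scenarios and costs in $\{0,1\}$ is NP-hard to approximate within $N-\varepsilon$.
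\end{theorem}
\begin{proof}
We reduce from $3$-colouring a graph with $\ell$ nodes. By adding isolated nodes, we may assume that $\ell$ is large in terms of $N$ and $\varepsilon$. Set
\[ L=\lceil\log_2\ell\rceil,\qquad B=\lceil\sqrt L\rceil,\qquad m=\lceil L/\log_2B\rceil, \]
and choose a prime $q\in[L^2,2L^2]$. Then $B^m\ge\ell$, so the nodes can be placed in $\{0,\ldots,B-1\}^m$. Further, $\theta\le B/L$ tends to zero as $\ell$ grows. As $q\le B^5$, we have $|\Omega|\le(2^LB)^5$, and each window has at most $q^{2B}=2^{O(\sqrt L\log L)}$ admissible functions. So $P$ can be written down in polynomial time.

Let $\cG$ be the family of maps $g(b)=((\alpha b+\beta)\bmod q)\bmod N$, indexed by $\alpha\in\F_q\setminus\{0\}$ and $\beta\in\F_q$. For $b\ne b'$, at most a fraction $1/N$ of them has $g(b)=g(b')$ \cite{CW79}. Put $R=|\Omega||\cG|$. Block $i\in[N]$ consists of the items $(i,\sigma,g,y)$ with $\sigma\in\Omega$, $g\in\cG$ and $y\in\{0,\ldots,N-1\}$. We define the linear map
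\[ z(\mu)_{i,\sigma,g,y}=\sum_{b:\,g(b)=y}\mu_\sigma(b) \]
and set $Z=\pmb{z}(P)$, $\cH=\{\pmb{z}(\mu^w):w\text{ proper codeword}\}$ and $k=\lfloor(N-\varepsilon)R\rfloor+1$. A hidden solution has exactly $R$ items in each block. Hence $OPT\le R$ if the graph is $3$-colourable, and $OPT=k>(N-\varepsilon)R$ otherwise.

By Lemma~\ref{lem-hull}, it remains to check \eqref{cover} for $\pmb{z}=\pmb{z}(\mu)$, where $\mu$ is a vertex of $P$. If $\mu=\mu^w$, then $\pmb{z}\in\X$. Otherwise $\gamma\le10\theta$ by Lemma~\ref{lem-vertex}, and for each $i$,
\[ \E_{\sigma,g}\sum_y\Big(z_{i,\sigma,g,y}-\frac1N\Big)^2=\E_{\sigma,g}\sum_yz_{i,\sigma,g,y}^2-\frac1N\le\gamma+\frac{1-\gamma}N-\frac1N\le10\theta. \]
Let $\pmb{u}^i$ have the entries $\min\{1,Nz_j\}$ for the items $j$ of block $i$, and zeros elsewhere. By the Cauchy--Schwarz inequality,
\[ \pmb{c}^i\pmb{u}^i=NR\Big(1-\frac12\,\E_{\sigma,g}\sum_y\Big|z_{i,\sigma,g,y}-\frac1N\Big|\Big)\ge NR\Big(1-\frac12\sqrt{10N\theta}\Big)\ge k \]
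for large $\ell$. So $\pmb{u}^i\in D_i\subseteq\conv(\X)$. As $\pmb{z}\ge\frac1N\sum_i\pmb{u}^i$, condition \eqref{cover} follows.
\end{proof}

In particular, the aggregation method of \cite{CG16} cannot do without its assumption that a fixed number of scenarios can be approximated well.

Note that the same instances settle other criteria. Suppose we minimize $\|(\pmb{c}^1\pmb{x},\ldots,\pmb{c}^N\pmb{x})\|$ for a monotone norm that is invariant under permutations, and let $\rho=N\|\pmb{e}_1\|/\|\pmb{1}\|$. The midpoint solution is a $\rho$-approximation, since $\frac1N\|\pmb{1}\|\sum_iy_i\le\|\pmb{y}\|\le\|\pmb{e}_1\|\sum_iy_i$ for $\pmb{y}\ge\pmb{0}$. A hidden solution has value $R\|\pmb{1}\|$ and a decoy at least $k\|\pmb{e}_1\|$, so every constant factor below $\rho$ is NP-hard. This covers $p$-norms and ordered weighted averages with non-increasing weights.

\section{On the problem dimension}\label{sec-dim}

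We now let $N$ be arbitrary and ask for a guarantee in terms of $n$. Theorem~\ref{th-wc} gives the factor $n$. A better scenario is obtained by averaging the \emph{squared} costs, with weights from the following convex program:
\begin{align}
\min\ &t\label{cp0}\\
\text{s.t. }&\sum_{j\in[n]}(c^i_j)^2/\tilde c_j\le t&&\forall i\in[N]\label{cp1}\\
&\tilde c_j=\sum_{i\in[N]}\lambda_i(c^i_j)^2&&\forall j\in[n]\\
&\sum_{i\in[N]}\lambda_i=1,\quad\pmb{\lambda}\ge\pmb{0}\label{cp3}
\end{align}
Items that are free in all scenarios are left out of \eqref{cp1}, and all others must have $\tilde c_j>0$. Geometrically, this is the ellipsoidal approximation used in \cite{GHIM09} for submodular functions.

\begin{theorem}\label{th-sqrt}
If $(t,\tilde{\pmb{c}},\pmb{\lambda})$ is feasible for Problem~(\ref{cp0}--\ref{cp3}), then $\pmb{x}(\tilde{\pmb{c}})$ approximates \textsc{MinMax} within $\sqrt t$. There is a feasible solution with $t=n$.
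\end{theorem}
\begin{proof}
For $\pmb{x}=\pmb{x}(\tilde{\pmb{c}})$ and any $i\in[N]$, the Cauchy--Schwarz inequality and non-negativity give
\[ (\pmb{c}^i\pmb{x})^2\le t\,\tilde{\pmb{c}}\pmb{x}\le t\,\tilde{\pmb{c}}\pmb{x}^*\le t\sum_{r\in[N]}\lambda_r(\pmb{c}^r\pmb{x}^*)^2\le t\cdot OPT^2. \]
Now let $\pmb{\lambda}$ maximize $\sum_j\log\tilde c_j$, summed over the items that are not free. The derivative in direction $\pmb{e}_i-\pmb{\lambda}$ is $\sum_j((c^i_j)^2/\tilde c_j-1)$. It is not positive, so \eqref{cp1} holds with $t=n$.
\end{proof}

Adding the constraints $\lambda_i\ge\varepsilon/N$ increases the optimal value by a factor of at most $1/(1-\varepsilon)$ and bounds each term of \eqref{cp1} by $N/\varepsilon$. The ellipsoid method then finds a scenario with guarantee $(1+O(\varepsilon))\sqrt n$ in polynomial time, without looking at $\X$.

\begin{example}
Let $n=2s$, and let $\X$ consist of two solutions, the first $s$ items and the last $s$ items. The scenarios are $\pmb{e}_1,\ldots,\pmb{e}_s$ and $\pmb{e}_{s+1}+\dots+\pmb{e}_{2s}$, so the two solutions have values $1$ and $s$. Both $\hat{\pmb{c}}$ and $\overline{\pmb{c}}$ give all items the same cost and may lose a factor of $n/2$. The weights $\pmb{\lambda}=(1/n,\ldots,1/n,1/2)$ give $t=n$, with costs $1/n$ on the first half and $1/2$ on the second. For $s\ge2$, the optimal solution is found.
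\end{example}

We now show that the square root is best possible. Lemma~\ref{lem-vertex} is too weak for this, because its alphabet has only polylogarithmic size. On the other hand, we can now afford to lose a fixed power of the input size.

Let $\varphi$ be a 3-SAT formula with $\ell\ge2$ variables, where $\ell$ is a power of two. Let $k\ge2$ be an integer and $q$ a prime with
\[ 40k\ell^5\le q\le80k\ell^5. \]
Halving $[\ell]$ repeatedly yields $2\ell-1$ \emph{intervals}. The halves of an interval $I$ are denoted by $I'$ and $I''$. For a binary vector $u$ whose index set contains $I$, we write $u_I(a)=\sum_{j\in I}u_ja^j$ for $a\in\F_q$, and we drop the subscript if the index set equals $I$. Distinct vectors in $\{0,1\}^I$ have the same value for at most $\ell$ choices of $a$. This implies a standard bound of Johnson type.

\begin{lemma}\label{lem-johnson}
Let $g$ be a positive integer with $8g\ell\le q$, and let $G_a\subseteq\F_q$ have at most $g$ elements for each $a\in\F_q$. Then fewer than $4g$ vectors $u\in\{0,1\}^I$ fulfil $u(a)\in G_a$ for at least $q/2$ values of $a$.
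\end{lemma}
\begin{proof}
Suppose there are $4g$ such vectors. For each $a$, the number of them with value in $G_a$ is at most $g$ plus the number of pairs that agree at $a$. Summing over $a$ gives $2gq\le gq+\binom{4g}2\ell<gq+8g^2\ell$, a contradiction.
\end{proof}

We introduce an unknown $Y_{I,a}\in\F_q$ for each interval $I$ and each $a\in\F_q$, and abbreviate $W_j=Y_{\{j\},1}$. The constraints are
\[ W_j\in\{0,1\},\qquad Y_{\{j\},a}=W_ja^j,\qquad Y_{I,a}=Y_{I',a}+Y_{I'',a}, \]
together with the clauses of $\varphi$ on $W_1,\ldots,W_\ell$. Our linear system has, for each set of at most seven unknowns, a probability distribution on the assignments that satisfy all constraints within this set. The distributions must agree on common unknowns. Thus $\Pr[\cdot]$ is well-defined for events that depend on at most seven unknowns, and the usual rules apply as long as the events that are combined depend on at most seven unknowns in total. The system has size polynomial in $q$.

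There is one block for each pair $(I,a)$, with items $(I,a,b)$ for $b\in\F_q$. Let $Z$ be the image of the system under $z_{I,a,b}=\Pr[Y_{I,a}=b]$. For $w\in\{0,1\}^\ell$, let $\pmb{h}^w$ contain the item $(I,a,w_I(a))$ of every block, and set $\cH=\{\pmb{h}^w:w\text{ satisfies }\varphi\}$. Then $\cH\subseteq Z$. We show that a point of $Z$ which is concentrated on few items per block consists mostly of hidden solutions. It is essential that the error is proportional to the mass outside these items, with no additive term.

\begin{lemma}\label{lem-decode}
Let $\pmb{z}\in Z$, let $G_{I,a}\subseteq\F_q$ be sets of at most $5k$ elements, and let
\[ \eta=\frac1q\sum_{I,a}\ \sum_{b\notin G_{I,a}}z_{I,a,b}. \]
Then there are weights $p_w\ge0$ on the satisfying assignments $w$ of $\varphi$ such that $\pmb{z}\ge\sum_wp_w\pmb{h}^w$ and $\sum_wp_w\ge1-\ell^5\eta$.
\end{lemma}
\begin{proof}
Fix a solution of the linear system with image $\pmb{z}$. We first build an estimate of $(W_1,\ldots,W_\ell)$ that depends on only two unknowns.

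Let $\cL_I$ be the set of $u\in\{0,1\}^I$ with $u(a)\in G_{I,a}$ for at least $q/2$ values of $a$. By Lemma~\ref{lem-johnson}, $|\cL_I|<20k$. As $\binom{20k}2(\ell/q)^2<1$, there are $a_I,a_I'\in\F_q$ such that $u\mapsto(u(a_I),u(a'_I))$ is injective on $\cL_I$. For $|I|\ge2$, let $U^I$ be the member of $\cL_I$ that is mapped to $(Y_{I,a_I},Y_{I,a'_I})$, or the zero vector if there is none. For $I=\{j\}$, let $U^I=W_j$. Each $U^I$ depends on at most two unknowns.

Set $e_0=0$ and $e_t=10e_{t-1}+2\eta$. We claim that for $|I|=2^t$,
\begin{align}
\Pr[Y_{I,a}\ne U^I(a)]&\le e_t\qquad\text{for all }a\in\F_q,\label{claim1}\\
\Pr[U^I\ne(U^{I'},U^{I''})]&\le e_t\qquad\text{if }t\ge1.\label{claim2}
\end{align}
For $t=0$ this is one of the constraints. Let $t\ge1$, and let $\tilde U=(U^{I'},U^{I''})$, which depends on at most four unknowns. The constraint $Y_{I,a}=Y_{I',a}+Y_{I'',a}$ involves three more, so by induction
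\begin{equation}\label{halves}
\Pr[Y_{I,a}\ne\tilde U(a)]\le2e_{t-1}\qquad\text{for all }a\in\F_q.
\end{equation}
If $\tilde U\notin\cL_I$, then $\tilde U(a)\notin G_{I,a}$ for more than half of all $a$. Therefore
\[ \Pr[\tilde U\notin\cL_I]\le\frac2q\sum_a\Pr[\tilde U(a)\notin G_{I,a}]\le2\eta+4e_{t-1}. \]
We have $U^I=\tilde U$ whenever $\tilde U\in\cL_I$ and $Y_{I,a}=\tilde U(a)$ for $a\in\{a_I,a'_I\}$. This involves at most six unknowns and gives $\Pr[U^I\ne\tilde U]\le2\eta+8e_{t-1}$, which implies \eqref{claim2}. Adding \eqref{halves}, with $Y_{I,a}$ as the seventh unknown, gives \eqref{claim1}.

Let $U=U^{[\ell]}$. We apply \eqref{claim2} along the intervals that contain $j$. Each step involves $W_j$ and at most six other unknowns. As $e_t\le\frac29 10^t\eta$, we obtain
\begin{equation}\label{bits}
\Pr[U_j\ne W_j]\le\sum_{t=1}^{\log_2\ell}e_t\le10^{\log_2\ell}\eta\le\ell^4\eta.
\end{equation}

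For $w\in\{0,1\}^\ell$, we now define
\[ p_w=\max\Big\{0,\ \Pr[U=w]-\sum_{j\in[\ell]}\Pr[U=w,\,W_j\ne w_j]\Big\}. \]
By \eqref{bits}, $\sum_wp_w\ge1-\ell^5\eta$. If $w$ violates a clause, then $W_j\ne w_j$ always holds for one of the variables of this clause, and so $p_w=0$. Finally, induction on $|I|$ shows that
\[ \Pr[U=w,\,Y_{I,a}\ne w_I(a)]\le\sum_{j\in I}\Pr[U=w,\,W_j\ne w_j], \]
where each step uses $U$ and one constraint. Hence $\Pr[U=w,\,Y_{I,a}=w_I(a)]\ge p_w$. Summing over all $w$ with $w_I(a)=b$ yields $z_{I,a,b}\ge\sum_wp_wh^w_{I,a,b}$.
\end{proof}

\begin{lemma}\label{lem-cover}
The polytope $Z$ fulfils \eqref{cover}.
\end{lemma}
\begin{proof}
Let $\pmb{z}\in Z$ and $\pmb{c}\ge\pmb{0}$. There is nothing to show if $\min_\X\pmb{c}\pmb{x}=0$, so we scale this value to $1$. Call an item \emph{cheap} if it costs less than $1/k$. Each block has fewer than $k$ cheap items, since any $k$ of its items form a decoy.

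Let $C=\{w\in\{0,1\}^\ell:\pmb{c}\pmb{h}^w<2\}$. For $w\in C$, fewer than $2k\le q/2$ items of $\pmb{h}^w$ are not cheap. Lemma~\ref{lem-johnson} for $I=[\ell]$ and $g=k$ thus gives $|C|<4k$. Let $G_{I,a}$ consist of the values $b$ for which $(I,a,b)$ is cheap, and of the values $w_I(a)$ for $w\in C$. It has at most $5k$ elements. Take $\eta$ and $p_w$ from Lemma~\ref{lem-decode}, with $p_w=0$ if $w$ is not satisfying, and set
\[ \pmb{z}'=\pmb{z}-\sum_{w\in C}p_w\pmb{h}^w\ \ge\ \sum_{w\notin C}p_w\pmb{h}^w. \]
On the one hand, $\pmb{c}\pmb{z}'\ge2\sum_{w\notin C}p_w$. On the other hand, $\pmb{z}'\ge\pmb{0}$ equals $\pmb{z}$ on the items outside the sets $G_{I,a}$. These have total mass $q\eta$ and are not cheap, so $\pmb{c}\pmb{z}'\ge q\eta/k\ge2\ell^5\eta$. We average the two bounds and use $\pmb{c}\pmb{h}^w\ge1$ for satisfying $w$ to find
\[ \pmb{c}\pmb{z}\ge\sum_{w\in C}p_w+\pmb{c}\pmb{z}'\ge\sum_wp_w+\ell^5\eta\ge1. \qedhere \]
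\end{proof}

\begin{theorem}\label{th-dim}
For every $\varepsilon\in(0,1/2)$, there is an LP-solvable nominal problem for which \textsc{MinMax} with costs in $\{0,1\}$ is NP-hard to approximate within $\max\{n^{1/2-\varepsilon},N^{1-\varepsilon}\}$.
\end{theorem}
\begin{proof}
Let $k=\ell^r$ for a constant $r\in\mathbb{N}$. The construction takes polynomial time, and the nominal problem is LP-solvable by Lemmas~\ref{lem-hull} and~\ref{lem-cover}. We have $OPT=1$ if $\varphi$ is satisfiable, and $OPT=k$ otherwise. Since $N=(2\ell-1)q=O(\ell^{r+6})$ and $n=Nq=O(\ell^{2r+11})$, the value $k$ exceeds both $n^{1/2-\varepsilon}$ and $N^{1-\varepsilon}$ if $r$ and $\ell$ are large enough.
\end{proof}

Note that we may restrict $\X$ to its inclusion-wise minimal members. The same linear program still solves the nominal problem for $\pmb{c}\ge\pmb{0}$, if we afterwards delete items for as long as the solution stays in the original set $\X$. Now $|X|\le N$, so the factor $|X|^{1-\varepsilon}$ is NP-hard as well.

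\section{On min-max regret}\label{sec-regret}

For \textsc{MinMax Regret}, Conde \cite{C12} uses a scenario around which the uncertainty set is as symmetric as possible. We recall the argument in the form that we need.

\begin{theorem}\label{th-conde}
A scenario $\pmb{c}^\circ$ for which $\pmb{x}(\pmb{c}^\circ)$ approximates \textsc{MinMax Regret} within $n+1$ can be found by linear programming.
\end{theorem}
\begin{proof}
We look for $\pmb{c}^\circ$ and $\pmb{d}^1,\ldots,\pmb{d}^N\in\conv(\cU)$ with $(n+1)\pmb{c}^\circ=\pmb{c}^i+n\pmb{d}^i$ for all $i$. This linear system is feasible by Minkowski's theorem that $-K\subseteq nK$ for a compact convex set $K\subseteq\mathbb{R}^n$ with centroid $\pmb{0}$. For $\pmb{x}=\pmb{x}(\pmb{c}^\circ)$ we get $\pmb{c}^i(\pmb{x}-\pmb{x}^*)\le n\pmb{d}^i(\pmb{x}^*-\pmb{x})\le n\cdot OPT$. Adding the regret of $\pmb{x}^*$ in scenario $i$ gives the claim.
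\end{proof}

Lower bounds are easier here than for \textsc{MinMax}, because regret magnifies small differences between solutions. In the following, indices in $[N]$ are taken modulo $N$, and $N\ge2$.

\begin{lemma}\label{lem-regret}
Let $\pmb{v}(\pmb{x})=M\pmb{x}-\pmb{b}\in\mathbb{R}^N$ for a non-negative matrix $M$. Say that $\pmb{x}$ has \emph{type} $i$ if $\pmb{v}(\pmb{x})=\pmb{e}_i-\pmb{e}_{i+1}$, and is \emph{balanced} if $\pmb{v}(\pmb{x})=\pmb{0}$. Suppose that every solution in $\X$ is balanced or has a type, and that all $N$ types occur. Then there are $N$ non-negative scenarios, depending only on $M$, for which balanced solutions have maximum regret $1$ and all others have maximum regret $N$.
\end{lemma}
\begin{proof}
For $r\in[N]$, let $a^r_i=(i-r-1)\bmod N$ and $\pmb{c}^r=\pmb{a}^rM$. Up to a constant, $\pmb{c}^r\pmb{x}$ equals $\pmb{a}^r\pmb{v}(\pmb{x})$. This is $0$ for balanced solutions, $N-1$ for type $r$, and $-1$ for all other types.
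\end{proof}

\begin{theorem}\label{th-regret}
There is an LP-solvable nominal problem for which \textsc{MinMax Regret} is NP-hard to approximate within any factor below $N$, for every fixed $N\ge2$. If $N$ is part of the input, it is NP-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon\in(0,1)$.
\end{theorem}
\begin{proof}
Let $\varphi$ be a 3-SAT formula with $\ell$ variables, in which no clause repeats a variable. We use $n=2\ell N$ items $(i,j,b)\in[N]\times[\ell]\times\{0,1\}$, and set $v_i(\pmb{x})=\sum_{j,b}x_{i,j,b}-\ell$. For $\pmb{s}\in[0,1]^\ell$, let $\pmb{h}(\pmb{s})$ have the entry $s_j$ at $(i,j,1)$ and $1-s_j$ at $(i,j,0)$. The set $\X$ consists of all binary vectors that have a type, and of the balanced vectors $\pmb{h}(\pmb{w})$ for the satisfying assignments $\pmb{w}$. By Lemma~\ref{lem-regret}, $OPT=1$ if $\varphi$ is satisfiable, and $OPT=N$ otherwise. For the second claim we choose $N$ as a large constant power of $\ell$.

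It remains to give an extended formulation. The points of type $i$ in $[0,1]^n$ form a polytope $D_i$. It is a product of selection polytopes and hence integral. Let $Z$ be the set of all $\pmb{h}(\pmb{s})$ such that, in each clause, the literal values $s_j$ or $1-s_j$ sum to at least one. We claim that $\conv(\X)=\conv(Z\cup D_1\cup\dots\cup D_N)$. It suffices to show $\pmb{c}\pmb{h}(\pmb{s})\ge\min_\X\pmb{c}\pmb{x}$ for all $\pmb{h}(\pmb{s})\in Z$ and $\pmb{c}\in\mathbb{R}^n$.

Let $\pmb{w}\in\{0,1\}^\ell$ minimize the affine function $\pmb{c}\pmb{h}(\cdot)$ over the cube. Then
\[ \pmb{c}\pmb{h}(\pmb{s})=\pmb{c}\pmb{h}(\pmb{w})+\sum_jd_j|s_j-w_j| \]
for some $\pmb{d}\ge\pmb{0}$. If $\pmb{w}$ satisfies $\varphi$, we are done. Otherwise, a violated clause shows $\sum_j|s_j-w_j|\ge1$. Choose $j$ with the smallest $d_j$, and obtain $\pmb{w}'$ from $\pmb{w}$ by setting entry $j$ to $1/2$. Then $\pmb{c}\pmb{h}(\pmb{s})\ge\pmb{c}\pmb{h}(\pmb{w}')$. In $\pmb{h}(\pmb{w}')$, raise both entries $(i,j,\cdot)$ to one and lower both entries $(i+1,j,\cdot)$ to zero. This gives a point of $D_i$, and the average of these $N$ points is $\pmb{h}(\pmb{w}')$. Thus $\pmb{h}(\pmb{w}')\in\conv(\X)$, and the claim follows.
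\end{proof}

\section{On oracle-based methods}\label{sec-oracle}

An \emph{oracle-based} algorithm is given $\cU$ and can ask for $\pmb{x}(\pmb{c})$ for any $\pmb{c}\ge\pmb{0}$, but has no other access to $\X$. It may be randomized and use unlimited time between the calls. We say that it achieves a factor if, on every instance and for every valid oracle, it returns a feasible solution within this factor with probability at least $1/2$. For such algorithms we can remove the loss of $n^\varepsilon$ as well as the complexity assumption.

\begin{lemma}\label{lem-oracle}
Let $\X=\mathcal{D}\cup\{\pmb{h}\}$ for a fixed non-empty set $\mathcal{D}$ and a random vector $\pmb{h}$. Suppose that $\pmb{h}$ takes no value with probability above $\pi$, and that for every fixed $\pmb{c}\ge\pmb{0}$, it is strictly cheaper than all of $\mathcal{D}$ with probability at most $\pi$. Then, for a suitable oracle, an algorithm with at most $T$ calls returns $\pmb{h}$ with probability at most $(T+1)\pi$.
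\end{lemma}
\begin{proof}
The oracle returns the lexicographically first cheapest member of $\mathcal{D}$, unless $\pmb{h}$ is strictly cheaper. Fix the random choices of the algorithm and run it on $\mathcal{D}$ alone for at most $T$ calls. The queries and the output of this run do not depend on $\pmb{h}$. The run on $\X$ is the same unless $\pmb{h}$ is strictly cheapest for one of these queries. A union bound completes the proof.
\end{proof}

\begin{theorem}\label{th-oracle}
Let $N\ge2$ and $r\ge1$, and let $p=rN$ be large. On instances with $N$ scenarios, $n=pN$ and $|X|=p$, an oracle-based algorithm needs $2^{\Omega(p^{1/4})}$ calls to achieve a factor below $(1-2p^{-1/4})N$ for \textsc{MinMax}.
\end{theorem}
\begin{proof}
The scenarios are the incidence vectors of $N$ blocks with $p$ items each. Every block is split into $r$ cells of $N$ items, and $\pmb{h}$ takes one item from each cell, uniformly and independently. Let $s=\lceil p^{3/4}\rceil$ and $k=p-s$, and let $\mathcal{D}$ consist of all sets of $k$ items within one block. The value of $\pmb{h}$ is $r$, while members of $\mathcal{D}$ have value $k\ge(1-2p^{-1/4})Nr$. So the algorithm must return $\pmb{h}$.

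Let $\pmb{c}\ge\pmb{0}$. If a member of $\mathcal{D}$ has cost zero, $\pmb{h}$ cannot be cheaper, so let the cheapest one have cost $1$. Set $t=p/(ks)$ and $c'_j=\min\{c_j,t\}$. We claim that every block has total $\pmb{c}'$-cost at least $p/k$. If its $k$-th smallest cost is at most $t$, the $k$ cheapest items contribute at least $1$, and each other item at least $1/k$. Otherwise, the $s$ most expensive items contribute $st=p/k$.

So $\pmb{c}'\pmb{h}$ is a sum of independent random variables in $[0,t]$ with expectation at least $p/k$. As $1=(1-s/p)\,p/k$, the Chernoff bound gives
\[ \Pr[\pmb{c}\pmb{h}<1]\le\Pr[\pmb{c}'\pmb{h}<1]\le\exp\Big(-\frac{s^2}{2p^2}\cdot\frac{p}{kt}\Big)=\exp\Big(-\frac{s^3}{2p^2}\Big)\le\exp(-p^{1/4}/2). \]
Each value of $\pmb{h}$ has probability $N^{-p}$, and Lemma~\ref{lem-oracle} applies.
\end{proof}

For $r=1$ we have $N=|X|=\sqrt n$. Hence, one family of instances shows that the \textsc{MinMax} guarantees of Theorems~\ref{th-mid}, \ref{th-wc} and~\ref{th-sqrt} are all optimal up to a factor of $1-o(1)$. For regret, we need instances with hardly more items than scenarios.

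\begin{theorem}\label{th-oracle-regret}
There is an infinite family of instances with $N=(1-o(1))n$ on which an oracle-based algorithm needs $2^{\Omega(n^{1/6})}$ calls to achieve a factor below $N$ for \textsc{MinMax Regret}.
\end{theorem}
\begin{proof}
Let $p$ be a large prime, $g=\lfloor p^{1/3}\rfloor$ and $N=2p^2$. Identify the even indices in $[N]$ with the points of an affine plane $\F_p^2$, and the odd indices with those of a second plane. In each plane, select the lines of $g^2$ parallel classes. We create a \emph{regular} item for each point and each selected line. The point items of each plane are partitioned into $\lceil p^2/g\rceil$ cells of size at most $g$, and each line item forms its own cell. Every cell receives one further \emph{reference} item. Thus $n=N+2\lceil p^2/g\rceil+4g^2p=(1+o(1))N$.

For a regular item $j$ whose cell has the reference item $j'$, let $t_j(\pmb{x})=x_j+x_{j'}-1$. We use the scenarios of Lemma~\ref{lem-regret} for
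\[ v_i(\pmb{x})=t_i(\pmb{x})+\sum_{\text{selected lines }\Lambda\ni i}t_\Lambda(\pmb{x}), \]
and let $\mathcal{D}$ be the set of all binary vectors that have a type. For a vector $\pmb{s}$ with an entry $s_C\in[0,1]$ for each cell $C$, let $\pmb{h}(\pmb{s})$ equal $s_C$ on the regular items of $C$ and $1-s_C$ on its reference item. These are exactly the points of $[0,1]^n$ with $\pmb{t}=\pmb{0}$. Let $\pmb{h}=\pmb{h}(\pmb{s})$ for a uniformly random binary $\pmb{s}$. We show below that all types occur, so the algorithm must return $\pmb{h}$.

Fix costs $\pmb{c}$. As before, $\pmb{c}\pmb{h}(\pmb{s})=\pmb{c}\pmb{h}(\pmb{w})+\sum_Cd_C|s_C-w_C|$ for a binary $\pmb{w}$ and some $\pmb{d}\ge\pmb{0}$. Call the $g$ cells with the largest $d_C$, and their items, \emph{frozen}. Let $\Delta$ be the smallest $d_C$ of a frozen cell. At most $g^2$ regular items are frozen.

For each point $i$ we define a vector $\pmb{f}^i$ on the regular items that vanishes on frozen items, and for which $\pmb{t}=\pmb{f}^i$ gives $\pmb{v}=\pmb{e}_i$. If $i$ is not frozen, $\pmb{f}^i$ is the unit vector of item $i$. Otherwise, one of the $g^2$ selected lines $\Lambda$ through $i$ is not frozen and contains no other frozen point, since each other frozen regular item rules out at most one line. Then $\pmb{f}^i$ has the entry $1$ at the item $\Lambda$, the entry $-1$ at the points of $\Lambda\setminus\{i\}$, and zeros elsewhere.

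As $i$ and $i+1$ lie in different planes, the entries of $\pmb{f}^i-\pmb{f}^{i+1}$ on any one cell all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. These patterns are values of $\pmb{t}$ at binary points, with the reference item set to one or zero, respectively. So there is a binary $\pmb{x}^i$ with $\pmb{t}(\pmb{x}^i)=\pmb{f}^i-\pmb{f}^{i+1}$ that equals $\pmb{h}(\pmb{w})$ on all cells where this difference vanishes. It has type $i$.

The average of $\pmb{x}^1,\ldots,\pmb{x}^N$ has $\pmb{t}=\pmb{0}$ and so equals $\pmb{h}(\bar{\pmb{s}})$ for some $\bar{\pmb{s}}$. This vector agrees with $\pmb{w}$ on the frozen cells, and
\[ \sum_C|\bar s_C-w_C|\le\frac2N\sum_i\|\pmb{f}^i\|_1\le\frac2N(N+g^2p)\le3. \]
Hence some $\pmb{x}^i\in\mathcal{D}$ costs at most $\pmb{c}\pmb{h}(\pmb{w})+3\Delta$. For $\pmb{h}$ to be strictly cheaper, $\pmb{s}$ must differ from $\pmb{w}$ in at most two frozen cells. This has probability at most $g^22^{-g}$, and Lemma~\ref{lem-oracle} applies with this value of $\pi$.
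\end{proof}

\section{Conclusion}

Solving the nominal problem for one representative scenario is the simplest way to approximate a robust combinatorial problem. We have shown that, in the worst case, it is also the best general one. For a fixed number of scenarios, the factor $N$ of the midpoint method cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$. In terms of the dimension, the thresholds are $\sqrt n$ for \textsc{MinMax} and $n$ for \textsc{MinMax Regret}. They hold up to a factor of $n^\varepsilon$ even if an exact linear program for the nominal problem is available, and up to a factor of $1-o(1)$ for oracle-based methods.

Our nominal problems were designed for this purpose, so the results give no new lower bounds for shortest path, assignment, or other classic problems. They show that better algorithms for such problems must use more than the existence of a compact formulation. Our formulations rely on auxiliary variables, and we do not know whether the same bounds hold if $\conv(\X)$ itself has only polynomially many facets.

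\end{document}
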